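# The Exact Price of Robustness in the Sparse Walsh-Hadamard Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many time domain samples are needed to recover an $N$-point Walsh-Hadamard Transform (WHT) with $K=N^\alpha$ randomly placed coefficients $\pm\rho$, when the signal-to-noise ratio is $N^s$. For every $\alpha\in(0,1)$ and $s>0$, including the noiseless case, exact recovery has a sharp threshold at**
$$\frac{2(1-\alpha)}{\min\{s,\ \alpha-2h_2^{-1}(\alpha)\}}\,K$$
**samples, where $h_2$ is the binary entropy function. Non-adaptive sampling attains the threshold, and adaptive sampling cannot beat it. The factor $\log N$ in earlier sample bounds is therefore unnecessary in this regime. Moreover, noise does not affect even the leading constant if and only if $s\ge\alpha-2h_2^{-1}(\alpha)$. The result is information-theoretic: our decoder is not efficient.**

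## I. Introduction

A signal whose WHT has $K$ non-zero coefficients in random positions can be recovered from $\mathcal O(K\log N)$ noiseless samples [1]. Li, Bradley, Pawar and Ramchandran [2], [3] asked how much robustness to Gaussian noise costs, and showed that the same order of samples suffices with noise. That answer compares two upper bounds. The actual price is a ratio of two optimal sample complexities, and to find it one must determine both.

We do so at every polynomial signal-to-noise ratio (SNR). The spectrum holds about $K\log(N/K)$ bits, and one might expect each sample to reveal $\frac12\log\min\{\mathrm{SNR},K\}$ of them. This is false at high SNR. Walsh samples of an integer spectrum obey congruences modulo large powers of two, so earlier samples determine the low-order digits of later ones. *Noise that corrupts only those digits is free, and each further digit is paid for at Shannon's rate.* Most of this paper proves that nothing else is lost.

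Section II sets up the problem, and Section III reviews earlier work and states the theorem. Section IV describes the sampling scheme and the steps of its analysis. Section V evaluates the threshold. The proofs are in the appendices.

*Notations:* We write $N=2^n$ and $\chi_k(m)=(-1)^{\langle k,m\rangle}$. The Hamming weight of $u$ is $|u|$, and binary vectors are identified with sets. Logarithms are in base 2. Entropy and differential entropy are $H$ and $h$, and $h_2^{-1}$ takes values in $[0,\frac12]$. Implicit constants may depend on $\alpha$ and $s$.

## II. Signal Model and Problem Formulation

Fix $\alpha\in(0,1)$. The WHT has a uniformly random support of size $K=\lfloor N^\alpha\rfloor$, on which it takes independent equiprobable values $\pm\rho$. Sampling at $m\in\mathbb F_2^n$ returns $y_m=x_m+w_m$, where $x$ is the orthonormal inverse WHT and the $w_m\sim\mathcal N(0,\sigma^2)$ are independent. We assume
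$$\mathrm{SNR}=\frac{K\rho^2}{N\sigma^2}=N^{s+o(1)},\qquad s\in(0,\infty],$$
where $s=\infty$ includes $\sigma=0$. All parameters are known. After rescaling,
$$y_m=f(m)+w_m,\qquad f(m)=\sum_kX_k\chi_k(m),\qquad X_k\in\{0,\pm1\},\qquad \sigma^2=K/\mathrm{SNR}.$$
An algorithm succeeds if it outputs $X$ exactly.

## III. Related Work and Our Results

### A. Related Work

The algorithms of [1]–[3] hash the spectrum into $\Theta(K)$ bins and spend $\Theta(\log N)$ samples on each. Arbitrary supports are treated in [4], [5], with at least as many samples. For noiseless worst-case recovery, the recent paper [6] gives bounds that agree up to powers of $\log K$. We know of no earlier sharp threshold for the problem of Section II.

If arbitrary $\{0,1\}$ measurement vectors are allowed, the noiseless problem is a form of coin weighing. There the classical counting bound is $2(1-\alpha)K/\alpha$ [7], and $\mathcal O(K)$ measurements suffice [8]. Here only the $N$ Hadamard rows are available, and we show that they cannot attain the counting bound.

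Haghighatshoar, Abbe and Telatar [9] used polarization [10] to show that $o(N)$ Hadamard rows preserve the entropy of a dense discrete source. Proposition 3 uses a quantitative variant of that phenomenon. We also borrow the recursion of polar codes [10], Tunstall trees [11], the submodularity of entropies of sums [12], and majority voting over hash functions [13]. The interpolation in Appendix E was suggested by the concavity argument of Derksen and Makam for matrix blow-ups [14].

### B. Our Results

Define
$$\tau_\star=h_2^{-1}(\alpha),\qquad s_\star=\alpha-2\tau_\star>0,\qquad \kappa=\frac{2(1-\alpha)}{\min\{s,s_\star\}}.$$

**Theorem 1.** *For all $\alpha\in(0,1)$, $s\in(0,\infty]$ and $\epsilon>0$, the following hold as $N\to\infty$.*

1) **Achievability:** *A non-adaptive algorithm recovers $X$ from at most $(1+\epsilon)\kappa K$ samples with probability tending to one.*
2) **Converse:** *Every algorithm that uses at most $(1-\epsilon)\kappa K$ samples, adaptively or not, recovers $X$ with probability tending to zero.*

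*Proof.* See Appendix A. □

The price of robustness is thus exactly the factor $\max\{1,s_\star/s\}$. The ratio held fixed in [2] is $\rho^2/(N\sigma^2)$. This corresponds to $s=\alpha>s_\star$, where the factor is 1. In [3] it is our SNR that is held fixed. That is the endpoint $s=0$, which we do not treat.

## IV. Reaching the Threshold via Nested Hashing

We begin with three conventions.

First, by adding noise we may assume $s\le s_\star$, so that $\kappa=2(1-\alpha)/s$.

Second, our scheme uses each index fewer than $n$ times, and we may treat the noise in different uses as independent. Indeed, if $u_1,\dots,u_n$ are i.i.d. $\mathcal N(0,n\sigma^2)$ with average $\bar u$, then the values $y_m+u_i-\bar u$ have independent noises of variance $n\sigma^2$. We rename this variance $\sigma^2$, which leaves $s$ unchanged.

Third, a *Poisson spectrum* of mean $L$ on $\mathbb F_2^d$ is a multiset of Poisson$(L)$ independent uniform points $(a_l,k_l)\in\{\pm1\}\times\mathbb F_2^d$. Its signal is $f=\sum_la_l\chi_{k_l}$. In this section $X$ is a Poisson spectrum of mean $K^+=(1+1/n)K$ on $\mathbb F_2^n$, or one bin of such a spectrum. Appendix A returns to the original model.

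Let $\pi_z$ delete the first $z$ coordinates of every frequency. The formula for the entropy of Poisson variables gives
$$Lz-\mathcal O(L)\le H(X\mid\pi_zX)\le Lz\qquad\text{if }2^{d-z}\ge L.\tag1$$

### A. The Hashing Front-End

Put $J=2^{\lceil\frac12\log n\rceil}$ and
$$d_\ell=n-\lceil n^{0.7}\rceil+\ell\log J,\qquad K_d=2^{d-n}K^+,\qquad\sigma_d^2=2^{d-n}\sigma^2.$$
We use $\mathcal O(n^{0.6})$ stages, so $d_\ell\le n$. Throughout, $d\in[d_0,n]$ and $\xi\sim\mathcal N(0,\sigma_d^2)$.

Stage $\ell\ge1$ chooses $P=J^{\ell-1}\lceil K_{d_0}n^{-0.1}\rceil$ distinct *shifts* $m_p\in\mathbb F_2^{d_{\ell-1}}$. It samples all indices
$$(m_p,\,0,\,m')\in\mathbb F_2^{d_{\ell-1}}\times\mathbb F_2^{\log J}\times\mathbb F_2^{n-d_\ell}.$$
Every stage costs the same number $M_0=\Theta(Kn^{-0.6})$ of samples.

A *bin* of dimension $d$ consists of the frequencies with prescribed last $n-d$ coordinates. Suppose $\ell$ stages are complete and $d\ge d_\ell$. A short WHT over the last $n-d$ coordinates then splits the data into i.i.d. problems, one per bin. Each has a Poisson spectrum of mean $K_d$ and noise variance $\sigma_d^2$. Stage $\ell+1$ observes sums of $J$ independent bins of dimension $d_\ell$.

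This is the front-end of [2] with very different parameters: there are few bins, each holds many coefficients, and the bins merge from stage to stage.

For now, the data $Y$ also include the side information $\pi_{z_0}X$, where $z_0=\lfloor(1-\alpha)n-n^{0.41}\rfloor$. It too splits over the bins.

### B. Decoding through Arbitrary Additive Noise

For $\tau\in[\tau_\star,\frac12)$, put $\eta=\frac12-\tau$ and
$$c(\tau)=\min\Big\{\frac s2,\ \alpha\Big(\frac12-\frac{\tau}{h_2(\tau)}\Big)\Big\},\qquad v(\tau)=\alpha\Big(\frac1{h_2(\tau)}-1\Big).$$
The function $c$ is continuous, equals $s/2$ at $\tau_\star$, and tends to 0 at $\frac12$. For some $c_1>0$,
$$c(\tau)\ge c_1\eta,\qquad v(\tau)=\mathcal O(\eta^2),\qquad v(\tau)\le\kappa\,c(\tau).\tag2$$
For the last inequality, note first that $v\le1-\alpha$. Next, the second term in $c$, divided by $v$, equals $\eta/(1-h_2(\tau))-\frac12$. This increases with $\tau$ by convexity of $1-h_2$, and it is at least $1/\kappa$ at $\tau_\star$.

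The next two lemmas hold for large $n$, uniformly in $d$ and in $\tau\in[\tau_\star,\frac12-n^{-0.3}]$.

**Lemma 1.** *(A high-entropy test set) For every $\epsilon>0$ there is $\delta>0$ with the following property. Fix $B\ge1$, let $K_d\le L\le BK_d$, and put $D=\lceil\log L/h_2(\tau)+\eta n^{2/3}\rceil$. There is $T\subset\mathbb F_2^D$ with $\delta L\le c(\tau)n|T|\le L$ such that a Poisson spectrum of mean $L$ on $\mathbb F_2^D$ satisfies*
$$I\big(\text{signs};\,(f(m)+\xi_m)_{m\in T}\mid\text{frequencies}\big)\ge(1-\epsilon)\,c(\tau)\,n\,|T|.$$

*Proof.* See Appendix B. □

An *auxiliary channel* answers a query $m\in\mathbb F_2^d$ with the pair $(f(m)+\xi+U,\ \omega)$. Here $\xi$ and $(U,\omega)$ are independent of each other and are drawn afresh for each query. The law of $(U,\omega)$ may depend on $m$. The *excess entropy* of the channel is
$$\Delta(m)=h(\xi+U\mid\omega)-h(\xi)\ge0.$$
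These channels occur only in the analysis. We write $Q$ for a list of queries together with their answers.

**Lemma 2.** *(Decoding) Fix $\epsilon>0$ and $B\ge1$, and let $X$ be a Poisson spectrum of mean $BK_d$ on $\mathbb F_2^d$. Let $t_1=\lceil\log^2n\rceil$ and let $z$ be an integer with*
$$0\le z\le(1-\alpha-v(\tau))n-2\eta n^{2/3}.$$
*Suppose that $\Delta$ has average at most $(1-\epsilon)c(\tau)n$ on each coset $\{e_i\}\times\{e_j\}\times\mathbb F_2^{d-z-t_1}$, where $e_i\in\mathbb F_2^z$ and $e_j\in\mathbb F_2^{t_1}$ are unit vectors. Then some random list of at most $K_dn^{0.31}$ queries, independent of $X$, gives $H(X\mid\pi_zX,Q)\le K_d/n$.*

*Proof.* See Appendix C. □

### C. What an Uninformative Stage Certifies

The central observation is that a stage can gain little information only if the data already simulate an auxiliary channel of small excess entropy.

Let $(X,Y)$ be the spectrum and data of a bin of dimension $d$. Take $J$ independent copies $(X_j,Y_j)$ with signals $f_j$, and fix shifts $m_1,\dots,m_{P-1}$. With fresh noise at every evaluation, put
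$$V_j(m)=\sum_{i\le j}\big(f_i(m)+\xi_i\big),\qquad\omega_j=\big(Y_1,\dots,Y_j,\,(V_j(m_p))_{p<P}\big).$$
The next stage observes values of $V_J$. The *gain* of $m$ as its last shift is
$$g(m)=I(X_1,\dots,X_J;V_J(m)\mid\omega_J).$$
Let $G_0$ be the total gain of the first $P-1$ shifts. For spectra of mean at most $K_d$ we have $g(m)\le n$. If $m$ is one of the earlier shifts, then $g(m)\le\frac12$.

**Lemma 3.** *(Simulation) There is an auxiliary channel with $\Delta(m)\le g(m)+\log J$ such that every independently chosen list of at most $K_dn^{0.31}$ queries satisfies*
$$I(X;Q\mid Y)\le G_0+P\log J+K_dn^{0.31}\,\frac{\max_mg(m)+\log J}{J-1}.$$

*Proof.* See Appendix D. □

### D. Choosing the Shifts

By Lemmas 2 and 3, either new samples are informative, or the existing samples are informative about newly added coefficients. Increasing both numbers in proportion turns this trade-off into the constant $\kappa$.

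**Proposition 1.** *(Random shifts) For every $\epsilon>0$, there are stages using $(\kappa+o(1))K$ samples after which $H(X\mid Y)\le\epsilon Kn$.*

*Proof.* See Appendix E. □

**Proposition 2.** *(Greedy shifts) If $\epsilon$ is small enough, further stages using $\mathcal O(\epsilon^{0.05})K$ samples give $H(X\mid Y)=o(K)$.*

*Proof.* See Appendix F. □

**Proposition 3.** *(Side information) There is a random design of $o(K)$ samples, using each index at most $\lceil n^{0.45}\rceil$ times, given which $\pi_{z_0}X$ has entropy $o(K)$.*

*Proof.* See Appendix G. □

## V. Numerical Values

The table evaluates the formulas of Theorem 1.

| $\alpha$ | critical exponent $s_\star$ | $\kappa$ for $s\ge s_\star$ | counting bound $2(1-\alpha)/\alpha$ |
|---|---|---|---|
| 0.25 | 0.167 | 9.00 | 6.00 |
| 0.50 | 0.280 | 3.57 | 2.00 |
| 0.75 | 0.321 | 1.56 | 0.67 |
| 0.90 | 0.268 | 0.75 | 0.22 |

For example, when $K=\sqrt N$, an SNR of $N^{0.28}$ is as good as no noise. When $\alpha=0.9$, fewer samples than non-zero coefficients suffice.

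## VI. Conclusions

We have located the threshold for exact recovery of a random sparse WHT at every polynomial SNR. Below the exponent $s_\star$ it is set by Gaussian capacity, and above it by the arithmetic of the Hadamard matrix. Our shifts are not explicit, and our decoder searches exhaustively. We do not know whether the threshold can be reached in polynomial time.

## Appendix A: Proof of Theorem 1

### A. Converse

There are at least $2^{(1-\alpha)nK}$ equally likely spectra. Put $F=\sqrt{2Kn}$. By Hoeffding's inequality, all but a vanishing fraction of them satisfy $\max_m|f(m)|\le F$, and we consider only those. We may assume that the algorithm is deterministic and makes $M$ distinct queries.

*The Gaussian bound.* Let $\phi$ be the noise density and $\phi^*(y)=\sup_{|x|\le F}\phi(y-x)$. Under any spectrum, the answers have density at most $\prod_j\phi^*(y_j)$. The success probabilities of all spectra therefore sum to at most
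$$\Big(\int\phi^*\Big)^M\le(1+F/\sigma)^M=2^{(s/2+o(1))nM}.$$
This proves the converse when $s\le s_\star$.

*The arithmetic bound.* Now give the algorithm noiseless samples. For a set $S$ of indices, the restrictions $f|_S$ of all integer spectra form a full-rank lattice in $\mathbb Z^S$. Its index $\iota(S)$ is the greatest common divisor of the maximal minors of the rows $S$ of the Hadamard matrix. We use the classical factorization
$$\chi_k(m)=\sum_u\mathbf 1[u\subset m]\,(-2)^{|u|}\,\mathbf 1[u\subset k].$$
By the Cauchy–Binet formula, each minor is an integer combination of products $\prod_u2^{|u|}$ over $|S|$ distinct vectors $u$. Fix $\tau<\tau_\star$. At most $2^{h_2(\tau)n}=o(K/n)$ vectors have weight at most $\tau n$, so
$$\log\iota(S)\ge\tau n|S|-o(K).$$

Suppose $S$ has been queried and $m$ is requested. The answer lies in a known coset of $q\mathbb Z$, where $q=\iota(S\cup\{m\})/\iota(S)$. If $q>2F$, the answer is determined, and we supply it without adding $m$ to $S$. Otherwise there are at most $4F/q$ possible answers.

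Along any path of the resulting decision tree, the numbers $q$ multiply to $\iota(S)$. By Kraft's inequality, the number of leaves is at most
$$\max_{|S|\le M}\frac{(4F)^{|S|}}{\iota(S)}\le2^{(\alpha/2-\tau+o(1))nM+o(K)}.$$
Each leaf is correct for at most one spectrum. Taking $\tau$ close to $\tau_\star$ proves the converse when $s\ge s_\star$.

### B. Achievability

Propositions 1–3 give a non-adaptive design with $(\kappa+\mathcal O(\epsilon^{0.05}))K$ samples. For the Poisson spectrum $X^+$ and its samples $Y^+$, without side information, it achieves $H(X^+\mid Y^+)=o(K)$. All entropies here are conditional on the design.

*Returning to the original model.* With probability $1-o(1)$, $X^+$ has at most $2K$ points and at least $K$ singly occupied frequencies. Conditioning on this event keeps the entropy $o(K)$. Let $X$ consist of $K$ of the single points, chosen uniformly, and let $X'$ be the remaining points.

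Then $X$ has the law of Section II. Given $X'$, it is uniform among the spectra that avoid the frequencies of $X'$, so $I(X;X')=\mathcal O(K^2/N)$. The samples $Y$ of $X$, together with $X'$, determine $Y^+$. Hence
$$H(X\mid Y)\le H(X^+\mid Y^+)+I(X;X')\le\epsilon_nK$$
for some $\epsilon_n\to0$, which we take to be at least $1/n$. List the spectra whose posterior probability is at least $2^{-\sqrt{\epsilon_n}K}$. By Markov's inequality, the list contains $X$ with probability $1-o(1)$.

*Selecting from the list.* We use Bourgain's theorem [15]; see also [16]. Fix $p>2$, and select each character independently with probability $N^{2/p-1}$. The least $\Lambda$ such that $\|g\|_p\le\Lambda\|g\|_2$ on the span of the selected characters is then bounded in probability. The norms refer to the uniform probability measure.

Take $p\in(2,2/\alpha)$, so that the support of $X$ can be coupled inside such a selection with probability $1-o(1)$. Call a spectrum *regular* if its support has constant at most $\Lambda_n$, where $\Lambda_n\to\infty$ slowly. Then $X$ is regular with probability $1-o(1)$.

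If two regular spectra have squared distance $w$, the difference $g$ of their signals satisfies $\|g\|_2^2=w$ and $\|g\|_p\le2\Lambda_n\sqrt w$. By the Paley–Zygmund inequality, $g^2\ge w/4$ on a fraction $\Lambda_n^{-\mathcal O(1)}\ge\epsilon_n^{1/8}$ of the indices.

Now sample each index independently with probability $\epsilon_n^{1/4}K/N$. Output the regular member of the list under which these new samples are most likely. By the Bhattacharyya bound, a competitor at squared distance $w$ beats $X$ with probability at most
$$\prod_m\Big(1-\frac{\epsilon_n^{1/4}K}{N}\big(1-e^{-g(m)^2/8\sigma^2}\big)\Big)\le\exp\Big(-\Omega\big(\epsilon_n^{3/8}K\min\{1,w/\sigma^2\}\big)\Big).$$
For $w\ge\sigma^2$, sum this over the at most $2^{\sqrt{\epsilon_n}K}$ members of the list. For $w<\sigma^2$, there are at most $(3N)^w$ competitors, each contributing at most $\exp(-wN^{s/2})$. Both sums vanish.

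This last step uses $o(K)$ samples with probability $1-o(1)$, and we abort otherwise. Since $\epsilon$ was arbitrary, the theorem follows.

## Appendix B: Proof of Lemma 1

### A. Reduction to a Fourier Integral

Differential entropy is at least minus the logarithm of the integral of the squared density. Apply this bound, followed by Jensen's inequality, Plancherel's identity and the Poisson formula $\mathbb E\prod_l\cos^2x(k_l)=\exp(-L\,\mathbb E_k\sin^2x(k))$. The mutual information in the lemma is then at least $-\log\Xi-|T|$, where
$$\Xi=\mathbb E_\theta\exp\Big(-\frac L2\,\mathbb E_k\Big[1-\cos\sum_{m\in T}\theta_m\chi_k(m)\Big]\Big)$$
and the $\theta_m$ are i.i.d. $\mathcal N(0,2/\sigma_d^2)$. Define $\Gamma$ by
$$e^{-\Gamma}=2^{2n^{2/3}}\big(L^{\tau/h_2(\tau)}+\sigma_d\big)/\sqrt L.$$
Since $c(\tau)n\ge c_1n^{0.7}$, we have $\Gamma=(1+o(1))c(\tau)n\ln2$. It suffices to find $T$ of the stated size with $-\ln\Xi\ge(1-\epsilon/2)\Gamma|T|$.

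### B. The Test Set

Let $t=\lceil n^{1/3}\rceil$ and $\tau_\circ=\min\{\tau_\star,\frac14\}$. Put $\tau_j=\tau_\circ$ for $j<t$ and $\tau_j=\tau$ for $j\ge t$, and let $\gamma_j=1-2\tau_j$. Generate independent bits, where bit $j+1$ equals 1 with probability $\tau_j$, and let $p(u)$ be the probability of the prefix $u$.

For a small constant $\delta_0$, put $\Lambda=\delta_0L/\Gamma$. Stop at the first prefix $u$ with $p(u)<1/\Lambda$. For suitable constants $C_0,\mu>0$ depending only on $\alpha$, the following hold together with probability at least $\frac12$:

1) $u$ has length at most $D$;
2) $|u|\le\tau\log L/h_2(\tau)+n^{2/3}$;
3) each prefix $u'$ of $u$, of length $j$, satisfies $p(u')4^{|u'|}\le C_02^{-\mu\min\{j,t\}}$.

All three follow from Hoeffding's inequality applied to the first $D$ bits. For 1), the last $D-t$ increments of $-\log p$ have range $\mathcal O(\eta)$, and their total mean exceeds $\log L$ by $\Omega(\eta n^{2/3})$. For 2), the expected weight is at most $\tau D$.

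For 3), the increments of $\log(p(u')4^{|u'|})$ are bounded and have mean $2\tau_j-h_2(\tau_j)=-\Omega(\gamma_j)$. Take $2\mu=h_2(\tau_\circ)-2\tau_\circ$. Failure at length $j$ then has probability $\exp(-\Omega(j+\log C_0))$ if $j\le2t$, and $\exp(-\Omega(\eta t))$ otherwise. Since $\eta t\ge n^{1/30}$, the sum over $j\le D$ is small for large $C_0$.

Call the stopped prefixes that satisfy 1)–3) *leaves*. Let $T$ consist of the leaves, padded with zeros to length $D$. Each leaf has $\tau_\circ/\Lambda\le p(u)<1/\Lambda$, so
$$\Lambda/2\le|T|\le\Lambda/\tau_\circ.$$
This is the required size. Put $A=2\delta_0L/\tau_\circ$. Then $A=\mathcal O(\Gamma|T|)$, and $Ap(u)\ge2\Gamma$ at every leaf.

### C. The Recursion

Let $u$ be a prefix of length $j$, and let $T_u$ be the set of elements of $T$ that extend it. Put $\epsilon_j=(j+2)^{-2}$ and
$$L_\emptyset=L/2,\qquad L_{u0}=L_u,\qquad L_{u1}=(1-\epsilon_j)L_u/4.$$
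As $\prod_j(1-\epsilon_j)=\frac12$, we have $L_u\ge4^{-|u|-1}L$. For $k\in\mathbb F_2^{D-j}$ and weights $w:\mathbb F_2^{D-j}\to[0,1]$, define
$$\Theta_u(k)=2^{|u|}\sum_{m\in T_u}\theta_m\chi_k(m_{j+1},\dots,m_D),\qquad\Phi_j(w)=1-\mathbb E_k\,w(k)^{\gamma_j},$$
$$\Xi_u(w)=\sup_\varphi\ \mathbb E_\theta\exp\big(-L_u\,\mathbb E_k\,w(k)[1-\cos(\Theta_u(k)+\varphi(k))]\big).$$
The supremum is over real functions $\varphi$. We prove, from the leaves upward, that
$$-\ln\Xi_u(w)\ge\Gamma|T_u|-Ap(u)\Phi_j(w)-E_u.\tag3$$
Here $E_u=0$ if $u$ is a leaf or $T_u$ is empty. Otherwise,
$$E_u=E_{u0}+E_{u1}+Ap(u)\beta_u^{\gamma_j},\qquad\beta_u=\frac{Ap(u)}{\epsilon_jL_u}.$$
The case $T_u=\emptyset$ is trivial.

*Leaves.* Let $\bar w=\mathbb E_kw$. If $\bar w<2^{-1/\gamma_j}$, Jensen's inequality gives $\Phi_j(w)\ge\frac12$, so the right side of (3) is at most 0.

Otherwise $\bar w\ge2^{-n^{0.3}}$. The Gaussian variable $\Theta_u$ does not depend on $k$, and its density modulo $2\pi$ is $\mathcal O(1+\sigma_d2^{-|u|})$. For some $\psi$, the average over $k$ in the exponent is at least $\frac12\bar w[1-\cos(\Theta_u+\psi)]$. By 2),
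$$\Xi_u(w)=\mathcal O\Big(\frac{1+\sigma_d2^{-|u|}}{\sqrt{L_u\bar w}}\Big)\le e^{-\Gamma}.$$

*Internal nodes.* Split $k$ according to its first bit, and write $w_0,w_1$ and $\varphi_0,\varphi_1$ for the restrictions. On the two halves, $\Theta_u=\Theta_{u0}\pm\frac12\Theta_{u1}$. Put
$$w^+=\tfrac12(w_0+w_1),\qquad w^-=w_0w_1/w^+\quad(0/0=0).$$
Averaging $w\cos(\Theta_u+\varphi)$ over the first bit gives $\tilde w\cos(\Theta_{u0}+\psi)$. Here $\tilde w\ge0$ and $\psi$ do not depend on the variables $\theta_m$ with $m\in T_{u0}$, and
$$\tilde w^2=(w^+)^2-\tfrac12w_0w_1[1-\cos(\Theta_{u1}+\varphi_0-\varphi_1)].$$
Consequently
$$w^+-\tilde w\ge\tfrac14w^-[1-\cos(\Theta_{u1}+\varphi_0-\varphi_1)].\tag4$$

The exponent in $\Xi_u$ now equals $-L_u\mathbb E_k(w^+-\tilde w)-L_u\mathbb E_k\tilde w[1-\cos(\Theta_{u0}+\psi)]$. Integrate first over the variables of $T_{u0}$, using (3) with weights $\tilde w$. Since $\gamma_{j+1}\le\gamma_j$, and since $y^\gamma\le y/\beta+\beta^\gamma$ on $[0,1]$,
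$$\Phi_{j+1}(\tilde w)\le\Phi_j(w^+)+\mathbb E_k(w^+-\tilde w)^{\gamma_j}\le\Phi_j(w^+)+\frac{\mathbb E_k(w^+-\tilde w)}{\beta_u}+\beta_u^{\gamma_j}.$$
After multiplication by $Ap(u0)$, the middle term cancels at most a fraction $\epsilon_j$ of $L_u\mathbb E_k(w^+-\tilde w)$. Apply (4) to the remaining fraction, and integrate over the variables of $T_{u1}$, using (3) with weights $w^-$. We obtain
$$-\ln\Xi_u(w)\ge\Gamma|T_u|-Ap(u)\big[(1-\tau_j)\Phi_j(w^+)+\tau_j\Phi_j(w^-)\big]-E_u.$$

It remains to bound the bracket by $\Phi_j(w)$. By homogeneity, take $w_0=1+y$ and $w_1=1-y$. With $\gamma=\gamma_j$, we need
$$1-\tfrac12\big[(1+y)^\gamma+(1-y)^\gamma\big]\ge\tau_j\big[1-(1-y^2)^\gamma\big].$$
The coefficients of $y^{2i}$ on the two sides are $|\binom\gamma{2i}|$ and $\tau_j|\binom\gamma i|$. The inequality follows from
$$\frac{|\binom\gamma{2i}|}{|\binom\gamma i|}=\frac12\prod_{l=i}^{2i-1}\Big(1-\frac\gamma l\Big)\ge\frac{1-\gamma}2=\tau_j.$$
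This proves (3).

*The root.* By 3), $\beta_u=\mathcal O(\delta_0(j+2)^22^{-\mu\min\{j,t\}})$. At each depth, the probabilities $p(u)$ sum to at most 1. We have $\gamma_j\ge\frac12$ for $j<t$, and $\gamma_jt\ge n^{1/30}$ for $j\ge t$. Hence $E_\emptyset\le A(\mathcal O(\sqrt{\delta_0})+o(1))$. Taking $w\equiv1$ in (3) and $\delta_0$ small completes the proof.

## Appendix C: Proof of Lemma 2

Let $\delta$ be given by Lemma 1 for $\epsilon/2$. Put $\zeta=\epsilon\delta/6$ and $L=2BK_d/\zeta$, and take $D$ and $T$ from that lemma.

Split the coordinates into blocks of lengths $z$, $t_1$ and $D'=d-z-t_1$. Since $\log L=d-(1-\alpha)n+\mathcal O(1)$, the hypothesis on $z$ gives $D'\ge D+t$, where $t=\lceil n^{1/3}\rceil$.

Independently for each pair $(i,j)$, draw uniform $\Psi\in\mathbb F_2^{D'\times D}$ and $b\in\mathbb F_2^{D'}$. Query $(e_i,e_j,\Psi m+b)$ for all $m\in T$. By (2), the number of queries is $zt_1|T|\le K_dn^{0.31}$. The group $(i,j)$ sees the third blocks of the frequencies, with signs
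$$a_l(-1)^{k_{l,i}+k_{l,z+j}}.\tag5$$

### A. One Group Weakly Reveals Almost Every Sign

Fix $(i,j)$. For a multiset $Z\subset\mathbb F_2^{D'}$ carrying independent uniform signs, let $F(Z)$ be the mutual information between the signs and the answers of the group, given $(\Psi,b)$.

The increment $F(Z\cup\{k\})-F(Z)$ is the information about the sign of $k$ when $Z$ acts as interference. It lies in $[0,1]$, and by data processing it decreases as $Z$ grows.

We claim that whenever $|Z|\le2BK_d=\zeta L$, the set
$$\mathcal E(Z)=\{k:\ F(Z\cup\{k\})-F(Z)<\zeta\}$$
has density at most $2^{-t/2}$. Suppose not, and let $Z'$ consist of Poisson$(L)$ uniform points of $\mathcal E(Z)$. Then
$$\mathbb EF(Z')\le\mathbb EF(Z\cup Z')\le|Z|+\zeta L\le2\zeta L.$$

On the other hand, $|\mathcal E(Z)|\ge2^{D+t/2}$. By the leftover hash lemma [17], for $k$ uniform in $\mathcal E(Z)$, the law of $\Psi^Tk$ is within total variation $2^{-t/4}$ of uniform, on average over $\Psi$.

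For fixed $(\Psi,b)$, the information depends on $Z'$ only through $\Psi^TZ'$, and replacing one point changes it by at most 1. So we may take $\Psi^TZ'$ to be uniform, at a cost of $2^{-t/4}L$.

Adding $U$ cannot decrease the entropy of the answers, and it increases the entropy of the noise by the sum of $\Delta$ over the queries. Each query is uniform in its coset. Lemma 1 therefore gives
$$\mathbb EF(Z')\ge\tfrac\epsilon2c(\tau)n|T|-2^{-t/4}L\ge(3\zeta-o(1))L.$$
This contradiction proves the claim.

### B. Majority Vote

Give the decoder $\pi_zX$, with its points in random order. The event that there are more than $2BK_d$ points contributes negligibly to the entropy, so assume that it does not occur.

The third block of $k_l$ is independent of the other points. By the claim, with probability at least $1-zt_12^{-t/2}$, every group gives at least $\zeta$ bits about the sign (5) of point $l$. In that case, the best guess of this sign from the group's answers and all the third blocks errs with probability at most $(1-\zeta)/2$.

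Fix $i$, and condition on all the $a_l$ and on all first and third blocks. The second blocks make the sign vectors (5) independent and uniform for $j=1,\dots,t_1$. Hence the errors of the $t_1$ guesses are independent.

The decoder knows $a_l$ and $k_{l,z+j}$, so each guess yields a guess of $k_{l,i}$. Their majority errs with probability $e^{-\Omega(\zeta^2t_1)}$. Every missing bit thus has error probability $n^{-\omega(1)}$, and Fano's inequality completes the proof.

## Appendix D: Proof of Lemma 3

Let $W=(f(m_p)+\xi_p)_{p<P}$ be fresh noisy samples of $X$. Put $b_j=h(V_j(m)\mid\omega_j)-h(\xi)$. Regarding $(X,Y)$ as copy number $j+1$, we have
$$b_{j+1}\ \ge\ h\big(f(m)+\xi+V_j(m)\mid\omega_j,Y,W\big)-h(\xi)\ \ge\ h\big(\xi+V_j(m)\mid\omega_j\big)-h(\xi)\ \ge\ b_j.\tag6$$
The first inequality holds because $(\omega_j,Y,W)$ determines $\omega_{j+1}$. The others follow by conditioning on $X$ and then on $\xi$.

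Now $b_1\ge0$ and $b_J=g(m)+\frac12\log J$. So for each $m$ there is $j<J$ with
$$b_{j+1}-b_j\le\frac{g(m)+\log J}{J-1}.$$
On query $m$, let the channel use a fresh copy of $(U,\omega)=(V_j(m),\omega_j)$.

The third term of (6) is $\Delta(m)$, so $\Delta(m)\le b_J$. The information in one answer about $X$, given $(Y,W)$, is the difference of the two middle terms of (6), and is at most $b_{j+1}-b_j$. The answers are conditionally independent given $X$, so $I(X;Q\mid Y,W)$ is at most the sum of these bounds. Finally,
$$I(X;W\mid Y)\le h\big((V_J(m_p))_{p<P}\mid Y_1,\dots,Y_J\big)-(P-1)h(\xi)\le G_0+P\log J.$$
Adding the two estimates proves the lemma.

## Appendix E: Proof of Proposition 1

Choose the distinct shifts of each stage uniformly at random. Let $B=\lceil1/\epsilon\rceil$ and $q=B^2$. For $0\le i\le q$, let $G(\ell,i)$ be the mean of $I(X;Y)$ after $\ell$ stages, when $X$ has mean $iK^+/q$. This is nondecreasing in both arguments. Define
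$$g_{\ell,i}=\frac{G(\ell+1,i)-G(\ell,i)}{nM_0},\qquad\lambda_{\ell,i}=\frac{G(\ell,i)-G(\ell,i-1)}{nK^+/q}.$$
Write $X$ as a union of $i$ independent Poisson spectra of equal mean, the last being $X_{\rm new}$. The numerator of $\lambda_{\ell,i}$ is the mean of $I(X_{\rm new};Y)$, so $\lambda_{\ell,i}$ is nondecreasing in $\ell$.

### A. The Trade-Off

We show that for $1\le i\le q$,
$$\lambda_{\ell,i}+\kappa\,g_{\ell,i}\ge1-\alpha-\mathcal O(\epsilon).\tag7$$
Work in one bin of dimension $d=d_\ell$. Fix all shifts up to, but excluding, the last shift of stage $\ell+1$. Let $\bar g$ be the average of $g(m)/n$ over $\mathbb F_2^d$.

The shifts within a stage are exchangeable, so their expected gains are nonincreasing. Hence $\mathbb E\bar g\le g_{\ell,i}+1/n$. It therefore suffices to prove
$$I(X_{\rm new};Y)\ge\frac{nK_d}q\big(1-\alpha-\kappa\bar g-\mathcal O(\epsilon)\big).\tag8$$

This is trivial if $\bar g+\epsilon>(1-\epsilon)s/2$. Otherwise choose $\tau$ with $(1-\epsilon)c(\tau)=\bar g+\epsilon$. This $\tau$ is bounded away from $\frac12$. By (2),
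$$z:=\lfloor(1-\alpha-v(\tau))n-n^{2/3}\rfloor\ge\big(1-\alpha-\kappa\bar g-\mathcal O(\epsilon)\big)n.$$
We may assume $z\ge0$, since otherwise (8) is again trivial.

Take the channel of Lemma 3, so that $0\le\Delta\le2n$. A random invertible affine map sends two distinct points to a uniform pair of distinct points, and the cosets in Lemma 2 have size $2^{\Omega(n)}$. By Chebyshev's inequality, some affine change of the time index makes the average of $\Delta$ at most $(\bar g+\epsilon)n$ on every one of these cosets. Such a change preserves the law of a Poisson spectrum.

Use the queries supplied by Lemma 2, and let $\phi(L)$ be the information they give about a Poisson spectrum of mean $L$. By Lemma 2 and (1),
$$\phi(BK_d)\ge BK_d(z-\mathcal O(1)),\qquad\text{while}\qquad\phi(K_d)\le2K_dn.$$
The increment $\phi(L+L')-\phi(L)$ is the information about a spectrum of mean $L'$ under interference of mean $L$. It decreases with $L$, so $\phi$ is concave. Its slope on $[0,K_d]$ is therefore at least $z-\mathcal O(\epsilon n)$, and
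$$I(X_{\rm new};Q)\ge\frac{K_d}q\big(z-\mathcal O(\epsilon n)\big).$$
By Lemma 3, $I(X;Q\mid Y)=\mathcal O(K_dn^{0.9})$. Since $I(X_{\rm new};Y)\ge I(X_{\rm new};Q)-I(X;Q\mid Y)$, we obtain (8).

### B. Interpolation

Let $S=\lceil\kappa K^+/(qM_0)\rceil$ and
$$\bar G_r=\frac1B\sum_{i=r}^{r+B-1}G(rS,i),\qquad0\le r\le q-B.$$
Then
$$B(\bar G_{r+1}-\bar G_r)=\sum_{i=r}^{r+B-1}\big[G((r+1)S,i)-G(rS,i)\big]+\frac{nK^+}q\sum_{i=r+1}^{r+B}\lambda_{(r+1)S,\,i}.$$
All terms are nonnegative. For each of the $B-1$ indices $i$ common to both sums, apply (7) at the $\ell\in[rS,(r+1)S)$ that minimizes $g_{\ell,i}$. The two terms with index $i$ then total at least $(1-\alpha-\mathcal O(\epsilon))nK^+/q$.

Summing over $r$ gives
$$G(qS,q)\ge\bar G_{q-B}\ge(1-\alpha-\mathcal O(\epsilon))nK^+.$$
But $H(X)=(1-\alpha)nK^++\mathcal O(K)$, and the $qS$ stages use $(\kappa+o(1))K$ samples. Fix shifts that do at least as well as the average, and rescale $\epsilon$.

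## Appendix F: Proof of Proposition 2

In each further stage, choose the shifts one at a time. Each maximizes the gain among the shifts not yet used in that stage. Gains are mutual informations, so this choice does not depend on the observed values.

Let $r=H(X\mid Y)/K^+$, and suppose $n^{-0.01}\le r\le\epsilon n$. Put $g_0=r(n/r)^{0.05}\ge n^{0.04}$. We claim that the next stage gains at least $g_0$ bits per sample.

Suppose not. The greedy gains are nonincreasing, so $G_0\le Pg_0$ and $g(m)\le g_0$ for all $m$. In one bin, Lemma 3 gives a channel with $\Delta\le2g_0$ everywhere and
$$I(X;Q\mid Y)=\mathcal O(K_dg_0n^{-0.1}).$$
Apply Lemma 2 with $B=1$, with $\frac12$ in place of its $\epsilon$, and with
$$\eta=\max\Big\{n^{-0.3},\frac{4g_0}{c_1n}\Big\},\qquad z=\min\big\{z_0,\ \lfloor(1-\alpha-v(\tau))n-2\eta n^{2/3}\rfloor\big\}.$$
These choices are admissible when $\epsilon$ is small.

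By (2), $v(\tau)n+2\eta n^{2/3}=\mathcal O(\eta^2n)$. If $\eta=n^{-0.3}$, this gives $z=z_0$. In either case $z_0-z=\mathcal O(g_0^2/n)$. Since $Y$ contains $\pi_{z_0}X$,
$$H(X\mid Y)\le H(\pi_zX\mid\pi_{z_0}X)+I(X;Q\mid Y)+H(X\mid\pi_zX,Q).$$
Dividing by $K_d$ yields
$$r\le\mathcal O(g_0^2/n)+\mathcal O(g_0n^{-0.1})+1/n\le r\big(\mathcal O(\epsilon^{0.9})+o(1)\big).$$
This is a contradiction, and the claim follows.

Halving $r$ therefore costs at most $M_0+\mathcal O(K(r/n)^{0.05})$ samples. Summing over the $\mathcal O(\log n)$ halvings from $\epsilon n$ down to $n^{-0.01}$ proves the proposition.

## Appendix G: Proof of Proposition 3

### A. Computing One Hash from Few Samples

Let $100K\le2^b<200K$, and let $\Psi$ be a full-rank $(n-z_0)\times b$ matrix. The values $f(0,\Psi m)$ form the signal of a Poisson spectrum on $\mathbb F_2^b$, obtained by hashing $\pi_{z_0}X$ through $\Psi^T$. We recover its coefficient vector from $\mathcal O(K\log n/\sqrt n)$ samples.

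Put $b'=\lfloor sn/2\rfloor$ and write $m=(m',m'')$ with $m'\in\mathbb F_2^{b'}$. Call a prefix $u$ of length $j$ *heavy* if $2^{|u|}\ge2n2^{j/2}$. Sample all $m$ for which $m'$ has no heavy prefix. By the reflection principle, this is a fraction $\mathcal O(\log n/\sqrt n)$ of $\mathbb F_2^b$.

A WHT over $m''$ separates the bins and reduces the noise variance to $\sigma^22^{b'-b}=N^{-s/2+o(1)}$. Rounding then removes the noise, except with probability $o(N^{-2})$.

Let $V\in\mathbb Z^{2^{b'}}$ be the coefficient vector of one bin. For $u\in\mathbb F_2^j$, put
$$V_u(k'')=\sum_{k'\in\mathbb F_2^j}\chi_{k'}(u)V(k',k'').$$
This is a sum of a Poisson number of random signs, and that number has mean at most $2^j$. A Chernoff bound with parameter $3\cdot2^{-j/2}$ shows that $|V_u(k'')|<n2^{j/2}$, except with probability $\mathcal O(e^{-3n})$. So these bounds hold in all bins simultaneously with probability $1-o(N^{-2})$.

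At most one integer vector satisfies the bounds and matches the samples. Suppose there were two, with difference $W\ne0$. Take the lexicographically first $m'$ at which the signal of $W$ is non-zero. This index was not sampled, so it has a heavy prefix $u$, of length $j$ say. Then $W_u\not\equiv0$, while $W_{u'}\equiv0$ for every $u'\in\mathbb F_2^j$ with $u'\subsetneq u$. Since
$$\sum_{u'\subset u}(-1)^{|u'|}\chi_{k'}(u')\in\{0,2^{|u|}\},$$
every entry of $W_u$ is divisible by $2^{|u|}$. But $|W_u|<2n2^{j/2}\le2^{|u|}$, a contradiction.

### B. Combining the Hashes

Repeat this with $R=\lceil n^{0.45}\rceil$ independent uniform full-rank matrices $\Psi$. The total cost is $\mathcal O(RK\log n/\sqrt n)=o(K)$ samples.

Estimate each coefficient of $\pi_{z_0}X$ by the most frequent value among its $R$ buckets. Given a spectrum with at most $2K$ points, a frequency shares its bucket with another occupied frequency with probability at most $1/50$. The expected number of wrong coefficients is thus at most
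$$2^{n-z_0}e^{-\Omega(R)}+o(1)=Kn^{-\omega(1)}.$$
The expected number of points at multiply occupied frequencies is $\mathcal O(K^2/2^{n-z_0})=Kn^{-\omega(1)}$.

Place one signed point wherever the estimate is $\pm1$. The resulting multiset differs from $\pi_{z_0}X$ in $Kn^{-\omega(1)}$ points on average. Each difference takes $\mathcal O(n)$ bits to describe, which proves the proposition.
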